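# The Limits of Correcting Label Bias by Re-weighting Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The label-bias correction of Jiang and Nachum re-weights a training set with one coefficient per group and searches for coefficients that make the retrained classifier fair. We determine how far this search can be taken for demographic parity of the predicted probabilities. We assume disjoint groups, label probabilities in $[\tau,1-\tau]$, bounded weight ratios, and logistic regression with one intercept per group. Let $\beta\le\tau/2$ be the parity gap of the labels and $\pi$ the mass of the smallest group. Exactly fair coefficients always exist, and a gap of $\min\{(1-2\tau)\beta,\,O(\beta^2/\pi)\}$ can be reached in polynomial time.

Both terms are optimal when the number of groups may grow and $\beta$ is a fixed rational power of $\pi$. For $\beta>\pi$ it is PPAD-hard to improve the constant $1-2\tau$. For $\beta\le\pi$ it is PPAD-hard to improve $\beta^2/\pi$ by any power of $\pi$. We also give, for every $\delta>0$, a three-group dataset on which every iterate of the Jiang–Nachum algorithm, with any step sizes in $(0,1]$, retains at least a fraction $1-2\tau-\delta$ of the initial violation.

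## 1 Introduction

Re-weighting is an attractive way to train a fair classifier, since it alters neither the recorded data nor the learning algorithm. Jiang and Nachum (2019) gave it a foundation. In their model the observed labels are an exponential tilt of fair labels, and weights with one coefficient per constraint undo the tilt. They prove consistency for a nonparametric learner that is given the correct coefficients.

In practice the coefficients must be found, and the learner is parametric. Their algorithm trains a classifier, measures its fairness violations, adjusts the coefficients, and repeats. With logistic regression this works well on benchmark data. They observe that the procedure is a non-zero-sum game, but give no convergence guarantee. It is therefore natural to ask how much bias can be removed by this rule, or by any efficient rule for choosing the weights.

In this paper, we answer the question for demographic parity and logistic regression. Our setting favors re-weighting: the groups are disjoint, each has its own intercept, the labels are noisy, and fairness is measured on the training data. If the label gap $\beta$ is small compared with the noise, exactly fair weights exist. The difficulty of finding them depends on how $\beta$ compares with the smallest group mass $\pi$. When $\beta\ll\pi$, a few retrainings reduce the gap to $O(\beta^2/\pi)$. We prove that a polynomial improvement is PPAD-hard, that is, as hard as computing a Nash equilibrium. When $\beta$ is polynomially larger than $\pi$, it is already PPAD-hard to remove slightly more than a fraction $2\tau$ of the gap, where $\tau$ is the noise level. This second statement covers every scheme that weights examples by group and label within a bounded ratio.

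These hardness results use a growing number of groups. For the Jiang–Nachum algorithm itself, with step sizes at most $1$, we need only three groups and no complexity assumption.

Both kinds of lower bound come from one construction. A small set of high-leverage examples makes the fit on one group respond in a prescribed way to the weights of the others. As a result, a single convex training problem can evaluate a threshold network whose inputs are its own weights.

## 2 Background

### 2.1 Biased Labels and Parity

A dataset is a finite list of pairs $(x,y)$, with repetitions allowed. Here $y\in\{0,1\}$, and $x=(k,z)$ consists of a group index $k\in\{0,\dots,K\}$ and a rational feature vector $z$. We write $\mathbb E$ for the average over the dataset and $\mathbb E_k$ for the average over the group $G_k$. The group $G_k$ has mass $\pi_k$, and $\pi=\min_k\pi_k>0$. Let $y_{\rm bias}(x)$ be the fraction of copies of $x$ that are labelled $1$. Throughout, $\tau\in(0,1/2)$ is a fixed rational and $\rho=1-2\tau$.

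**Assumption 1.** *Every $x$ in the dataset has $\tau\le y_{\rm bias}(x)\le1-\tau$.*

A classifier is a function $h$ with values in $[0,1]$. Put $\bar h_k=\mathbb E_kh$ and $\bar y_k=\mathbb E_ky$, and define
$$
{\rm gap}(h)=\tfrac12\Big(\max_k\bar h_k-\min_k\bar h_k\Big),\qquad
{\rm vio}(h)=\max_k|\bar h_k-\mathbb Eh|,\qquad
\beta={\rm gap}(y_{\rm bias}).
$$
The quantity ${\rm vio}$ is the largest violation of the Jiang–Nachum parity constraints, which use $c_k(x,1)=\mathbb 1[x\in G_k]/\pi_k-1$. Clearly ${\rm gap}\le{\rm vio}\le2\,{\rm gap}$.

Every such dataset fits their model of label bias. For $r\in(0,1)$, let $l_k(r)$ be the shift of the log-odds of $y_{\rm bias}$ that gives $G_k$ the mean $r$. By continuity, some $r$ has $\sum_k\pi_kl_k=0$. The shifted function $y_{\rm true}$ is fair, and the shift at $x$ equals $\sum_k\pi_kl_k\,c_k(x,1)$. This is the optimality condition for the convex KL projection in their assumption.

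### 2.2 Re-weighted Training

The learner is unpenalized logistic regression with group intercepts. With $\tilde y=2y-1$, we parametrize it as
$$
f(x)=b_k+\langle\theta,z\rangle,\qquad m=\tanh f,\qquad h=\frac{1+m}2,\qquad \ell(f,y)=\log(2\cosh f)-\tilde yf .
$$
A *cell weighting* assigns a positive weight to each pair of a group and a label. It can be written uniquely as
$$
w_{k,y}=\alpha_k(1+t_k\tilde y),\qquad \alpha_k>0,\quad|t_k|<1,
$$
and we scale it so that $\alpha_0=1$. It is *$W$-bounded* if the ratio of any two weights is at most $W$. Without some bound, one could approach a constant classifier by ignoring the negative examples.

The *fit* of a weighting is the classifier minimizing $\mathbb E[w\,\ell]$. Under Assumption 1 this loss is strictly convex and coercive in the vector of scores, so the fitted values exist and are unique.

A *tilt* is a cell weighting with all $\alpha_k=1$. Up to scale, tilts are exactly the weights of Algorithm 1 of Jiang and Nachum, with $t_k=\tanh(\lambda_k/2)$. That algorithm starts at $\lambda=0$ and alternates between fitting $h$ and updating
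$$
\lambda_k\leftarrow\lambda_k-\eta\,(\bar h_k-\mathbb Eh).\tag{1}
$$
It returns the last fit. Their experiments use $\eta=1$.

## 3 Modeling How the Fit Responds to the Weights

Let $\zeta=2y_{\rm bias}-1\in[-\rho,\rho]$, and define the residual
$$
F(x)=\mathbb E[w(\tilde y-m)\mid x]=\alpha_k\big(t_k+\zeta-(1+t_k\zeta)m\big).
$$
The first-order conditions for the fit are
$$
\mathbb E_kF=0\ \text{ for every }k,\qquad \mathbb E[Fz]=0.\tag{2}
$$
Let ${\rm err}_k=\mathbb E_k|y-h|=(1-\mathbb E_k[\zeta m])/2$ be the error rate on $G_k$.

**Proposition 1.** *Under Assumption 1, the fit of any cell weighting satisfies*
$$
\bar h_k=\bar y_k+t_k\,{\rm err}_k,\qquad \tau\le{\rm err}_k\le1-\tau .
$$

*Proof.* The equation $\mathbb E_kF=0$ says that $\mathbb E_km=\mathbb E_k\zeta+t_k(1-\mathbb E_k[\zeta m])$. Also $|\zeta m|\le\rho$. ∎

In particular, the unweighted fit has gap $\beta$. The right value of $t_k$ would be known if ${\rm err}_k$ were known, but ${\rm err}_k$ depends on the weights of all the groups. The next theorem shows that for small groups this dependence can be arbitrary. Our constructions will have
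$$
\bar y_0=\tfrac12,\qquad \pi_k=\pi,\quad\bar y_k=\tfrac12-\varsigma_k\beta\quad(1\le k\le K),\tag{3}
$$
for given signs $\varsigma_k\in\{\pm1\}$. When both signs occur, the parameter $\beta$ in (3) is the label gap.

**Theorem 1 (Universality).** *Fix signs $\varsigma_1,\dots,\varsigma_K$, numbers $U>0$ and $\delta\in(0,1)$, and a continuous map $\Phi:[-U,U]^K\to[\tau,1-\tau]^K$. For every sufficiently large integer $1/\beta$, and then every sufficiently large integer $1/\pi$, there is a dataset satisfying Assumption 1 and (3) on which every tilt with $\|t\|_\infty\le U\beta$ has*
$$
\big|{\rm err}_k-\Phi_k(t_1/\beta,\dots,t_K/\beta)\big|\le\delta\qquad(1\le k\le K).
$$

The proof is in Appendices A and B.

## 4 Learning Fair Coefficients

We now show what can be achieved efficiently. Let $r=(\max_k\bar y_k+\min_k\bar y_k)/2$. For a tilt $t$, define
$$
\Psi(t)_k=\frac{r-\bar y_k}{{\rm err}_k(t)} .
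$$
Each evaluation of $\Psi$ takes one training run.

**Theorem 2 (Achievable Gaps).** *Suppose that Assumption 1 holds and $0<\beta\le\tau/2$. The following tilts are all $3$-bounded.*

1. *$\Psi$ has a fixed point in $[-\frac12,\frac12]^{K+1}$, and its fit has gap $0$.*
2. *The tilt $t_k=2(r-\bar y_k)$ gives gap at most $(1-2\tau)\beta$.*
3. *Starting from $t=0$ and applying $\Psi$ a total of $I=1+\lceil\log_2\log_2(1/\beta)\rceil$ times gives gap at most $6\beta^2/(\tau^4\pi)$.*

*Proof.* Tilts in the box $[-\frac12,\frac12]^{K+1}$ are $3$-bounded, and $\Psi$ maps the box to itself. Take $t,t'$ in the box, with weighted losses $L_t,L_{t'}$, optimal scores $f,f'$ and fits $h,h'$. By (2) and Pinsker's inequality,
$$
L_t(f')-L_t(f)=\mathbb E\big[w\,D_{\rm KL}(h\|h')\big]\ge\mathbb E(h-h')^2 .
$$
Add the same inequality with the roles exchanged. Since $\mathbb E\,\ell(f,y)\le2L_t(f)\le2L_t(0)\le3$, and likewise for $f'$, we obtain
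$$
2\,\mathbb E(h-h')^2\le(L_t-L_{t'})(f')-(L_t-L_{t'})(f)\le6\|t-t'\|_\infty .
$$
Hence $|{\rm err}_k(t)-{\rm err}_k(t')|\le\mathbb E_k|h-h'|\le\sqrt{3\|t-t'\|_\infty/\pi}$, and
$$
\|\Psi(t)-\Psi(t')\|_\infty\le\sqrt{D\,\|t-t'\|_\infty},\qquad D=\frac{3\beta^2}{\tau^4\pi}.\tag{4}
$$
Proposition 1 gives $\bar h_k-r={\rm err}_k\cdot(t_k-\Psi(t)_k)$. Part 1 now follows from Brouwer's theorem. In part 2 we have $\bar h_k-r=(r-\bar y_k)(2\,{\rm err}_k-1)$, which is at most $\rho\beta$ in absolute value.

For part 3, let $t^{(i)}$ be the iterates and $d_i=\|t^{(i+1)}-t^{(i)}\|_\infty$. The gap at $t^{(i)}$ is at most $d_i$. From $d_0\le1$ and (4), induction gives $d_i\le D^{1-2^{-i}}$. Since $D\ge\beta^2$, we have $d_I\le2D$. ∎

Evaluating $\Psi$ within the box to accuracy $D$ gives $d_{i+1}\le\sqrt{Dd_i}+2D$, which changes only the constant. Part 3 is therefore a polynomial-time algorithm.

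## 5 Lower Bounds

The square root in (4) means that $\Psi$ is guaranteed to contract only at distances above $D$. Our main result is that no efficient method gets much below this scale, unless every problem in PPAD (Papadimitriou, 1994) can be solved in polynomial time. The input is the explicit list of examples, and the output is a list of rational weights.

**Theorem 3 (Hardness of Re-weighting).** *Fix $\tau$ and $W\ge3$. The following problems are PPAD-hard on datasets that satisfy Assumption 1 and $\beta\le\tau/2$, with the number of groups part of the input.*

*(a) For fixed $\delta\in(0,1-2\tau)$, find a $W$-bounded cell weighting whose fit has*
$$
{\rm gap}\le(1-2\tau-\delta)\,\beta .
$$
*This holds with $\beta=\pi^a$ for any fixed rational $a\in(0,1)$. It also holds with $1/\beta$ any fixed, sufficiently large integer.*

*(b) For fixed rationals $a\ge1$ and $\gamma\in(0,1)$, and with $\beta=\pi^a$, find a $W$-bounded tilt whose fit has*
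$$
{\rm gap}\le\beta^2/\pi^{1-\gamma}.
$$

Since ${\rm gap}\le{\rm vio}$, the theorem also holds with ${\rm vio}$ in place of ${\rm gap}$. Together with Theorem 2, it determines the optimal exponent.

**Corollary 1.** *Fix a rational $a>0$, and consider $W$-bounded tilts on datasets as above with $\beta=\pi^a$. A gap of $O(\pi^{\max\{a,\,2a-1\}})$ can be reached in polynomial time. Reaching any larger exponent is PPAD-hard.*

The proof of Theorem 3 is in Appendix C. Each group represents a node of a circuit and stores its value in $t_k$. By Proposition 1, a nearly fair weighting must have a larger $|t_k|$ when ${\rm err}_k$ is small, and a smaller $|t_k|$ when ${\rm err}_k$ is large. We design the data so that ${\rm err}_k$ evaluates a gate on the values stored in other groups. Fairness then forces all gates to be satisfied at once.

With two groups, (1) has one free coefficient and can be replaced by bisection. With three groups, (1) can fail for every step size up to $1$.

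**Theorem 4 (Failure of the Iteration).** *For every $\delta\in(0,1-2\tau)$ there is a dataset with three groups, satisfying Assumption 1 and $0<\beta\le\tau/2$, with the following property. The unweighted fit has ${\rm vio}=\beta$. For every sequence of step sizes in $(0,1]$, every iterate of (1) started at $\lambda=0$ has*
$$
{\rm vio}\ge(1-2\tau-\delta)\,\beta .
$$

The proof is in Appendix D. For example, with $\tau=\delta=1/300$ the algorithm never removes more than one percent of the violation, although exactly fair coefficients exist.

These results do not contradict the consistency theorem of Jiang and Nachum, whose model class contains $y_{\rm true}$. Our model is misspecified, but only on a small set: in each construction, $y_{\rm true}$ agrees with a logistic model on all but a fraction $\beta$ of every group.

## 6 Related Work

**Re-weighting:** Weights determined by group and label go back to the reweighing method of Kamiran and Calders (2012). Part 2 of Theorem 2 is a linearized form of their rule. Among iterative schemes, FairBatch (Roh et al., 2021) comes with a convergence proof for a single disparity between group losses. OmniFair (Zhang et al., 2021) uses monotonicity for one constraint and hill climbing for several. On the negative side, Blum and Stangl (2019) show that re-weighting can miss the true classifier when label bias is combined with under-representation. Zhai et al. (2022) show that it can have almost no effect on overparameterized models. In our setting the weights do affect the fit and fair weights exist, so the obstacle lies in the search. We are not aware of an earlier PPAD-hardness result for this search, or of the threshold $\beta^2/\pi$.

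**Post-processing and Mixtures:** Fairness itself is easy in our setting. One can shift the intercepts after training, in the spirit of Hardt et al. (2016). One can also return a mixture of classifiers, as Agarwal et al. (2018) and Cotter et al. (2019) do. Indeed, if the step size is constant and $\lambda$ stays bounded, summing (1) shows that the average of the iterates approaches parity. Our lower bounds measure the cost of insisting on a single classifier trained on re-weighted data.

**Computational Hardness:** Woodworth et al. (2017) and Kearns et al. (2018) derive hardness results for fairness from the hardness of agnostic learning. Our training problem is convex. Hashimoto et al. (2018) study unstable fixed points of retraining under a model of user retention. The closest complexity result is that of Anagnostides et al. (2026), who prove that performatively stable points are PPAD-hard to find just beyond the contraction threshold. Mixtures avoid that barrier too (Farina and Perdomo, 2026). There, the response of the distribution to the model is part of the input. Here the data are fixed, so all feedback has to be produced by logistic regression itself. We reduce from the Pure-Circuit problem of Deligkas et al. (2022), and we follow their strategy of obtaining tight constants from threshold gadgets.

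## 7 Conclusion

For logistic regression with group intercepts, noisy labels and bounded weights, we found the optimal exponent of the parity gap that re-weighting can reach in polynomial time, assuming that PPAD is intractable. When the bias is polynomially larger than the smallest group mass, we also found the optimal constant. We showed unconditionally that the Jiang–Nachum iteration, with step sizes at most $1$, can fail with three groups. Our examples are worst cases that rely on a few high-leverage points. It would be useful to know which bounds on leverage explain the good behavior seen in practice.

# Appendix

## A Simulating a Threshold Network

A *network* is a nonempty finite set of *units*. Each unit $e$ has an *owner* $k(e)\in\{1,\dots,K\}$, a nonzero rational *output weight* $c_e$, and a *drive*
$$
A_e=\sum_{j=1}^K\alpha_j\,(p_{ej}t_j+q_{ej}),
$$
where $p_{ej},q_{ej}$ are rational and $\sum_j|p_{ej}|\ge1$. Put
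$$
S=\max_k\sum_{k(e)=k}|c_e|,\qquad N=\sum_{e,j}\big(|p_{ej}|+|q_{ej}|\big),\qquad\theta^*=\operatorname{artanh}\rho .
$$

**Lemma 1.** *There is a constant $C_0=C_0(\tau,W)$ with the following property. Take a network, signs $\varsigma_k$, and reciprocals of integers $\epsilon,\beta,\pi$ with*
$$
\epsilon\le\tfrac12,\qquad\beta\le\min\{S,1/C_0\},\qquad K\pi\le\tfrac12,\qquad C_0\,\pi S^2N\le\epsilon\beta.\tag{5}
$$
*Then there is a dataset satisfying Assumption 1 and (3) such that, for every $W$-bounded cell weighting, there are numbers $\xi_e$ and $\chi_k$ with these properties.*

*(i) $|\xi_e|\le1+\epsilon$. If $|A_e|\ge\beta+|t_{k(e)}|$, then $\xi_e\operatorname{sign}(A_e)\ge1-\epsilon$.*

*(ii) For $1\le k\le K$, we have $\max\{\tau/(2W),\,1-2|t_k|-4\beta\}\le\chi_k\le1$ and*
$$
\Big|\,2\,{\rm err}_k-1+\rho\chi_k\tanh\Big(\theta^*\sum_{k(e)=k}c_e\xi_e\Big)\Big|\le C_0\beta .
$$
*The dataset can be written down in time polynomial in $1/\epsilon$, $1/\beta$, $1/\pi$, $N$ and a common denominator of the network's parameters.*

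*Proof.* The symbols $C$ and $O(\cdot)$ hide constants depending only on $\tau$ and $W$. We choose a large integer $C_1$, and then a much larger integer $C_0$. Set
$$
\Gamma=\frac{C_1\pi S^2}{\beta},\qquad\iota=\frac{\beta}{C_0N},\qquad R=\Big\lceil\frac{C_0}{\epsilon\pi\iota}\Big\rceil .
$$
Note that $\Gamma\ge C_1\pi S$, because $S\ge\beta$.

**The dataset.** The vector $z$ has a coordinate $0$ and one coordinate for each unit, with basis vectors $\mathbf 1_0$ and $\mathbf 1_e$. We list *sites*, each with a group, a feature vector, a mass and a label mean $\zeta\in[-\rho,\rho]$. Sites that coincide are pooled. This preserves Assumption 1 and the loss, so we may still treat them separately in (2).

*Anchor.* The group $G_0$ has mass $1-K\pi$. It is split equally between two sites with $z=\pm\mathbf 1_0$ and $\zeta=\pm\rho$.

*Probes.* A probe $(j,e,\mu,\zeta)$ consists of two sites in $G_j$ with
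$$
z=R\operatorname{sign}(\mu)\,(\mathbf 1_e\pm\mathbf 1_0).
$$
Each has mass $|\mu|/(2R)$ and label mean $\zeta$. Let $o_{ej}=\Gamma q_{ej}-\pi\rho c_e\mathbb 1[j=k(e)]$. For every $e$ and $j$ we include the three probes
$$
(j,e,\Gamma p_{ej},0),\qquad\Big(j,e,\frac{o_{ej}}{2\rho},\rho\Big),\qquad\Big(j,e,-\frac{o_{ej}}{2\rho},-\rho\Big),
$$
omitting those with $\mu=0$. There are at most $N$ units, so the total strength $M=\sum|\mu|$ satisfies
$$
M\le\frac{\Gamma N}\rho+\pi SN\le\frac{2\Gamma N}{\rho}\le\frac{2C_1\epsilon}{\rho C_0}\le1.\tag{6}
$$
The probes have total mass $M/R\le\pi\beta$. They therefore form a fraction $\kappa_k\le\beta$ of $G_k$, and they contribute $0$ to $\mathbb E_k\zeta$.

*Bodies.* For $k\ge1$, the rest of $G_k$ is split equally between two sites with $z=\pm\sum_{k(e)=k}c_e\mathbf 1_e$. Start with the label means $\pm\rho$, and move the one of sign $\varsigma_k$ toward zero by $4\beta/(1-\kappa_k)$. This gives (3).

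The mass of a label at a body site is $\pi(1-\kappa_k)(1\pm\rho)/4$, possibly plus or minus $\pi\beta$. At a probe site it is $|\mu|(1\pm\zeta)/(4R)$. These masses and those of the anchor have a common denominator of polynomial size, which we take as the number of examples.

Each group's anchor or body scores can be set freely and independently of the other groups. Thus the model can represent $y_{\rm true}$ exactly outside the probes, as claimed in Section 5.

Now fix a $W$-bounded weighting and a minimizer $(b,\theta)$. Since $\alpha_0=1$, all weights and all $\alpha_k$ lie in $[1/W,W]$. Also $1-|t_k|\ge1/W$ and $|F|\le2W$. Define $\xi_e=\theta_e/\theta^*$.

**Step 1: the intercepts.** We have $\ell(f,0)+\ell(f,1)\ge2|f|$. A site therefore contributes at least $2\tau|f|/W$ times its mass to the loss. The minimum loss is at most $W\log2$, and each body site has mass at least $\pi/4$. As $b_k$ is the average of the two body scores, $|b_k|\le C/\pi$ for $k\ge1$.

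**Step 2: the anchor.** Let $F_\pm$ and $m_\pm$ be the values at the anchor sites. The equation for $b_0$ in (2) gives $F_++F_-=0$. In the equation for $\theta_0$, the anchor contributes $\pi_0F_+$, and the probes contribute at most $2WM$ in absolute value. Hence $|F_\pm|\le4WM$, and
$$
m_\pm=\frac{t_0\pm\rho-F_\pm}{1\pm t_0\rho}=\tanh(\operatorname{artanh}t_0\pm\theta^*)+O(M).
$$
The main term is bounded away from $\pm1$. Since $2\theta_0=\operatorname{artanh}m_+-\operatorname{artanh}m_-$, it follows from (6) that
$$
|\theta_0-\theta^*|\le CM\le\epsilon\theta^*/2.\tag{7}
$$

**Step 3: the bodies.** Fix $k\ge1$ and let $s=\sum_{k(e)=k}c_e\theta_e$. Write the values of $m$ on the body as $\tanh(b_k\pm s)=v\pm d$. The addition formula gives
$$
d=\chi_k\tanh s,\qquad\chi_k:=1-v\tanh b_k\in[1-|v|,1].
$$
We have $|v-\mathbb E_km|\le2\beta$, so Proposition 1 gives $|v|\le2|t_k|+4\beta$.

The equation for $b_k$ can also be written as $w_{k,1}\mathbb E_k[y(1-h)]=w_{k,0}\mathbb E_k[(1-y)h]$. It implies $\tau(1-\bar h_k)\le W\bar h_k$ and $\tau\bar h_k\le W(1-\bar h_k)$. Hence $1-|\mathbb E_km|\ge\tau/W$, and so $1-|v|\ge\tau/(2W)$. Finally, $\mathbb E_k[\zeta m]=\rho d+O(\beta)$. This proves (ii).

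If $k=k(e)$, the body contributes
$$
B_e=\pi(1-\kappa_k)\,c_e\,\frac{F_+-F_-}2=\alpha_k\pi c_e\big(\rho-d+O(\beta+|t_k|)\big)\tag{8}
$$
to the equation for $\theta_e$, where $F_\pm$ now denote the body residuals. In particular, $|B_e|\le2W\pi S\le2W\Gamma/C_1$.

**Step 4: the range of $\theta_e$.** The remaining terms in the equation for $\theta_e$ come from the probes of $e$. The probe $(j,e,\mu,\zeta)$ contributes
$$
\alpha_j\big(\mu(t_j+\zeta)-|\mu|(1+t_j\zeta)\,\omega\big),\qquad
\omega=\frac12\sum_\pm\tanh\big(\operatorname{sign}(\mu)b_j+R(\theta_e\pm\theta_0)\big).\tag{9}
$$
By Step 1, $R\epsilon\theta^*/2-|b_j|\ge1/\iota$. Using (7) and $1-\tanh x\le1/x$ for $x>0$, we find that every probe of $e$ satisfies
$$
\xi_e>1+\epsilon\ \Rightarrow\ \omega\ge1-\iota,\qquad\qquad\xi_e<1-\epsilon\ \Rightarrow\ \omega\le\iota.\tag{10}
$$
The same implications hold with $(\xi_e,\omega)$ replaced by $(-\xi_e,-\omega)$.

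Suppose that $\xi_e>1+\epsilon$. We have
$$
1+t_j\zeta-|t_j+\zeta|\ge(1-|t_j|)(1-|\zeta|)\ge2\tau/W,
$$
so each contribution (9) is at most $-\tau|\mu|/W^2$. The probes of $e$ have total strength at least $\Gamma$. Their sum is thus at most $-\tau\Gamma/W^2$, which $B_e$ cannot cancel when $C_1$ is large. This contradicts (2). The case $\xi_e<-1-\epsilon$ is symmetric, so $|\xi_e|\le1+\epsilon$.

**Step 5: the sign of $\theta_e$.** Let $k=k(e)$. Over the probes of $e$, the terms $\alpha_j\mu(t_j+\zeta)$ sum to
$$
\sum_j\alpha_j(\Gamma p_{ej}t_j+o_{ej})=\Gamma A_e-\alpha_k\pi\rho c_e .
$$
The equation for $\theta_e$ is therefore
$$
\Gamma A_e+(B_e-\alpha_k\pi\rho c_e)=\sum_{\text{probes of }e}\alpha_j|\mu|(1+t_j\zeta)\,\omega.\tag{11}
$$
Step 4 gives $|d|\le|s|\le2\theta^*S$. By (8) and $S\ge\beta$,
$$
|B_e-\alpha_k\pi\rho c_e|\le C\pi S\,(S+\beta+|t_k|)\le\frac\Gamma2(\beta+|t_k|).
$$
If $A_e\ge\beta+|t_k|$, the left side of (11) is at least $\Gamma\beta/2$. If also $\xi_e<1-\epsilon$, then (10) and (6) bound the right side by
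$$
2WM\iota\le\frac{4W\Gamma\beta}{\rho C_0}<\frac{\Gamma\beta}2,
$$
a contradiction. Negative drives are symmetric. This proves (i). ∎

## B Proof of Theorem 1

Write $u=(t_1,\dots,t_K)/\beta$, and define the continuous functions
$$
g_k(u)=\frac1{\theta^*}\operatorname{artanh}\frac{(1-\delta)(1-2\Phi_k(u))}{\rho}.
$$
Then $(1-\rho\tanh(\theta^*g_k))/2$ is within $\delta/2$ of $\Phi_k$. We construct a network for which
$$
\Big|\sum_{k(e)=k}c_e\xi_e-g_k(u)\Big|\le\frac{\delta}{2\theta^*}.\tag{12}
$$

By the Stone–Weierstrass theorem, $g_k$ is a uniform limit of linear combinations of the functions $e^{\langle p,u\rangle}$ with $p\in\mathbb Z^K$. Fix a close approximation of this kind. Each of its nonconstant terms can be uniformly approximated by a constant plus a staircase
$$
\sum_ic_i\operatorname{sign}(\langle p,u\rangle-\vartheta_i).
$$
Here the $\vartheta_i$ are distinct rationals, and the $c_i$ are nonzero rationals that can be made as small as we wish. The sum of the constants is approximated by one further step, whose threshold lies outside the range of its linear form.

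For each step, introduce a unit owned by $k$, with output weight $c_i$ and drive $Q(\langle p,t\rangle-\beta\vartheta_i)$. This drive has the permitted form, since tilts have $\alpha_j=1$. By Lemma 1(i), $\xi_e$ is within $\epsilon$ of $\operatorname{sign}(\langle p,u\rangle-\vartheta_i)$ unless $|\langle p,u\rangle-\vartheta_i|<(1+U)/Q$.

For a large integer $Q$, this exception affects at most one step in each staircase, and it never affects the constant step. An affected step adds an error of at most $3|c_i|$. Hence (12) holds if the approximations are fine enough and $\epsilon$ is small.

The quantities $S$, $Q$ and $\epsilon$ do not depend on $\beta$, and $N$ is bounded uniformly in $\beta$. So (5) holds with $W=3$ once $\beta$, and then $\pi$, is small. For small $\beta$ the tilts in question are $3$-bounded and have $1-\chi_k\le(2U+4)\beta$. Lemma 1(ii) and (12) give
$$
|{\rm err}_k-\Phi_k(u)|\le\delta/2+\delta/4+O((1+U)\beta)\le\delta .\qquad∎
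$$

## C Proof of Theorem 3

An instance of Pure-Circuit has $n$ nodes and a set of gates, each on three distinct nodes. Every node is an output of exactly one gate. A solution assigns to each node a value in $\{0,1,\bot\}$, subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$. It is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). By taking disjoint copies, we may assume that $n$ is large.

**Parameters.** Write the required gap as $\phi\beta$. Thus $\phi=\rho-\delta$ in (a) and $\phi=\pi^{a-1+\gamma}$ in (b).

If $\beta$ is a constant, take $\pi=n^{-2}$. Otherwise take $\pi=n^{-P}$ and $\beta=\pi^a$. Here $P$ is a fixed integer such that $Pa$ is an integer. In (a) we also require $P(1-a)\ge2$. In (b) we require $P\gamma$ to be an integer that is at least $2$. Note that in (b) both $\phi$ and $\beta/\phi$ tend to $0$ as $n\to\infty$.

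In (a), fix an integer $T$ with $\tanh(\theta^*T/2)\ge1-\delta/4$, and the reciprocal of an integer $\nu\le\min\{\delta/20,\ \rho\tau/(80W)\}$. In (b), let $\nu=2\phi$ and $T=C_2\phi$ for a large integer constant $C_2$. In both cases let $\epsilon=1/6$ and $Q=\lceil2W/(\tau\nu)\rceil$.

**The network.** The weights determine the common rate that the groups approach, so we prepare a copy of the circuit for each possibility. A copy has one group for each node, a sign $\varsigma$ shared by these groups, and a *baseline* $B$.

- In (a), there is a copy for each sign and each constant $B=2^{i+1}\beta(1+l\nu)$, where $i$ and $l$ are integers with $0\le i\le\log_2(1/\beta)$ and $0\le l<1/\nu$.
- In (b), there is one copy for each sign. It has an additional group $*$ of that sign, which owns no units. Its baseline is the variable $B=\varsigma t_*$.

Within a copy, the *comparator* $(j,\vartheta)$ is a unit with drive $Q\alpha_j(\varsigma t_j-\vartheta B)$. This has the permitted form in (b) as well, because there all $\alpha_j=1$. We implement the gates as follows.

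- For a PURIFY gate with input $j$, one output owns the comparator $(j,1-2\nu)$ and the other owns $(j,1+2\nu)$. Both have output weight $T$.
- For a NOR gate with inputs $j,j'$, the output $k$ owns the comparators $(j,1)$, $(j',1)$ and $(k,0)$. All three have output weight $-T$.

We have $T\le S\le3T$. In (a), $S$ is a constant and $K,N=O(n\log(1/\beta))$. In (b), $K=2n+2$ and $N=O(n/\phi)$, so
$$
\pi S^2N/\beta=O(n\pi\phi/\beta)=O(n\pi^\gamma).
$$
Thus (5) holds for large $n$ in every case. Lemma 1 produces, in polynomial time, a dataset with label gap $\beta$ and smallest group mass $\pi$.

**Choosing a copy.** Take a weighting of the required kind whose gap is at most $\phi\beta$. Then some $r\in[0,1]$ has $|\bar h_k-r|\le\phi\beta$ for all $k$. Let $\varsigma$ be the sign of $r-\frac12$, chosen arbitrarily if $r=\frac12$, and put
$$
X=2|r-\tfrac12|+2\beta\in[2\beta,2].
$$
From now on we consider only groups of sign $\varsigma$. They have $r-\bar y_k=\varsigma X/2$. With $u_k=\varsigma t_k/X$, Proposition 1 gives
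$$
|2u_k\,{\rm err}_k-1|\le\phi_X:=2\phi\beta/X\le\phi\le\rho.\tag{13}
$$
Hence $\tau\le u_k\le1/\tau$ and $\beta+|t_k|\le2X/\tau$.

Some copy of sign $\varsigma$ has $|B/X-1|\le\nu$. In (a), this follows from the choice of the baselines. In (b), Lemma 1(ii) gives $|2\,{\rm err}_*-1|\le C_0\beta$, so $|u_*-1|\le\phi+C_0\beta/\tau\le\nu$.

Fix such a copy and let $v_k=\varsigma t_k/B$. Assign to node $k$ the value $1$ if $v_k\ge1+4\nu$, the value $0$ if $v_k\le1-4\nu$, and $\bot$ otherwise. We show that this assignment is a solution.

**Units determine values.** We first claim that
$$
\rho\chi_k\tanh(\theta^*T/2)-C_0\beta\ge\phi_X+10\nu.\tag{14}
$$
There are three cases, and in each we use that $\beta$ is sufficiently small.

- In (a) with $X\le\sqrt\beta$, we have $\chi_k\ge1-O(\sqrt\beta)$. The left side is then at least $\rho-\delta/2\ge\phi+10\nu$.
- In (a) with $X>\sqrt\beta$, the left side is at least $\rho\tau/(4W)-C_0\beta$. The right side is at most $2\sqrt\beta+\rho\tau/(8W)$.
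- In (b), $T\to0$, so the left side is at least $\rho\tau\theta^*C_2\phi/(8W)-C_0\beta$. This exceeds $21\phi$ for large $C_2$.

Let $\Sigma_k=\sum_{k(e)=k}c_e\xi_e$. Lemma 1(ii), (13) and (14) give
$$
\Sigma_k\ge\frac T2\ \Rightarrow\ u_k\ge\frac{1-\phi_X}{1-\phi_X-10\nu}\ge1+10\nu,
$$
$$
\Sigma_k\le-\frac T2\ \Rightarrow\ u_k\le\frac{1+\phi_X}{1+\phi_X+10\nu}\le1-5\nu .
$$
Since $|B/X-1|\le\nu$, node $k$ has the value $1$ in the first case and $0$ in the second.

**Values determine units.** Call a unit *on* if $\xi_e\ge5/6$ and *off* if $\xi_e\le-5/6$. Always $|\xi_e|\le7/6$. The drive of the comparator $(j,\vartheta)$ equals $Q\alpha_jB(v_j-\vartheta)$. If $|v_j-\vartheta|\ge2\nu$, its absolute value is at least
$$
Q\nu X/W\ge2X/\tau\ge\beta+|t_{k(e)}| .
$$
By Lemma 1(i), the comparator is on when $v_j\ge\vartheta+2\nu$ and off when $v_j\le\vartheta-2\nu$.

**The gates.** Consider a PURIFY gate with input $j$. If $j$ has the value $1$, both comparators are on. If it has the value $0$, both are off. In every case, one of the thresholds $1\pm2\nu$ is at distance at least $2\nu$ from $v_j$, so at least one output lies in $\{0,1\}$.

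Consider a NOR gate with output $k$. The comparator $(k,0)$ is on, because $v_k\ge\tau/2\ge2\nu$. If either input has the value $1$, then $\Sigma_k\le-T(\frac56+\frac56-\frac76)=-T/2$, and the output is $0$. If both inputs have the value $0$, then $\Sigma_k\ge T(\frac56+\frac56-\frac76)=T/2$, and the output is $1$.

The chosen copy therefore yields a solution. To find it, we compute the assignment of every copy with $B>0$ from the weights and check its gates. This takes polynomial time. ∎

## D Proof of Theorem 4

We use Theorem 1 to make the iteration circle around the fair coefficients.

**The response map.** Let $\gamma=\delta\tau/8$ and $\nu=\rho\gamma/20$. Let $H$ be the convex function with $H(0)=0$ and $H'(x)=\max\{-1,\min\{1,x/\nu\}\}$. Then $|x|-\nu/2\le H(x)\le|x|$. For $u\in\mathbb R^2$, define
$$
v=u-(2,2),\qquad\psi_1=v_1+\gamma v_2,\qquad\psi_2=v_2-\gamma v_1,
$$
$$
s_1=-H'(\psi_2),\qquad s_2=H'(\psi_1),\qquad\Phi_k(u)=\frac{1-\rho s_k}2\in[\tau,1-\tau].
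$$
Apply Theorem 1 with $K=2$, signs $(1,-1)$, $U=2/\tau$ and accuracy $\nu\tau/4$ to the map $(u_1,u_2)\mapsto\Phi(u_1,-u_2)$. The overall label mean is $1/2$, so the unweighted fit has ${\rm vio}=\beta$.

**The dynamics.** For $k=1,2$, put
$$
u_k=\frac{\varsigma_k\lambda_k}{2\beta},\qquad g_k=-\frac{\varsigma_k(\bar h_k-\mathbb Eh)}\beta .
$$
Then (1) becomes $u\leftarrow u+\eta g/2$, and ${\rm vio}\ge\beta\|g\|_\infty$.

The update preserves $\sum_{k=0}^2\pi_k\lambda_k=0$. As long as $u\in[0,U]^2$, we therefore have $|t_0|\le2\pi U\beta$. We also have $|t_k|\le U\beta$ and $\varsigma_kt_k/\beta=u_k+O(\beta^2)$ for $k=1,2$. Proposition 1 gives $\mathbb Eh=\frac12+O(\pi\beta)$. Taking $\beta$ and $\pi$ small, we obtain
$$
g_k=1-u_k\Phi_k(u)+e_k=\rho s_k-v_k\Phi_k(u)+e_k,\qquad|e_k|\le\nu.\tag{15}
$$
The next value of $u_k$ is $u_k(1-\eta\Phi_k/2)+\eta(1+e_k)/2$. It is nonnegative, and it is at most $U(1-\eta\tau/2)+\eta=U$. So the iterates stay in $[0,U]^2$, and (15) holds throughout.

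**An invariant region.** Consider the convex function $V=H(\psi_1)+H(\psi_2)$ of $u$. We show that $V\ge10\nu$ at every iterate. Initially $V\ge4-\nu$.

Suppose that $V\ge10\nu$. Then some $|\psi_k|\ge\nu$, so $\|s\|_2\ge1$. Direct computation gives
$$
\nabla V=(s_2+\gamma s_1,\ \gamma s_2-s_1),\qquad\langle\nabla V,s\rangle=\gamma\|s\|_2^2,\qquad\|v\|_1\le\frac{V+\nu}{1-\gamma}.
$$
By (15), $\rho\gamma=20\nu$ and $\gamma\le1/5$,
$$
\langle\nabla V,g\rangle\ge\rho\gamma-(1+\gamma)(\|v\|_1+2\nu)\ge\tfrac32(10\nu-V).
$$
By convexity, the next value of $V$ is at least $(1-\frac{3\eta}4)V+\frac{3\eta}4\cdot10\nu\ge10\nu$.

**The violation.** At every iterate, some $k$ has $|s_k|=1$ and $s_k\psi_k\le\nu$. To see this, suppose first that $|\psi_1|$ and $|\psi_2|$ are both at least $\nu$. Then $|s_1|=|s_2|=1$, and $s_1\psi_1$ and $s_2\psi_2$ have opposite signs. Otherwise, take the $k$ with $|\psi_k|<\nu$. The other coordinate of $\psi$ is at least $\nu$ in absolute value, so $|s_k|=1$.

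For this $k$ we have $s_kv_k\le\nu+\gamma\|v\|_\infty\le\nu+2\gamma/\tau$. By (15),
$$
|g_k|\ge s_kg_k\ge\rho-2\nu-2\gamma/\tau\ge\rho-\delta .
$$
Hence ${\rm vio}\ge(1-2\tau-\delta)\beta$ at every iterate. ∎
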